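# Mostly Wrong Rules, One Right Repair: A Sharp Corruption Threshold for Neuro-Symbolic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a symbolic program can be wrong before the intended program stops being its best repair? For addition on $n$ concepts, the known guarantee covers $n-2$ of the $n^2$ table entries, and it is tight against an adversary. We show that under random corruption almost the whole table can be wrong. The intended program remains the unique minimum-edit repair up to

$$t_c=n^2-n\log n-n\sqrt{2\log n}-n/2$$

corruptions. For every fixed $\varepsilon>0$, it is the unique repair with high probability at $t_c-\varepsilon n$, and it is strictly beaten with high probability at $t_c+\varepsilon n$. No arithmetic structure is needed. One formula gives the threshold for every cancellative table with $O(n)$ labels whose competitors lie at distance at least $n$, including every group table. For addition and groups we also determine the edit margin, and hence how many adversarial edits are tolerated on top of the random ones.

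## 1 Introduction

A neuro-symbolic model that is given a wrong rule table can still fit its labels by renaming its concepts. Repairing the table therefore means choosing among several zero-loss explanations. Anonymous (2026) proposed choosing the one that needs the fewest edits. Their main theorem states that the nearest competitor of the $n\times n$ addition table differs from it in exactly $2(n-1)$ cells. Thus $n-2$ corruptions are always uniquely repairable, while $n-1$ can produce a tie.

That radius cannot be enlarged in the worst case, but it says little about typical tables. For ten digits it covers eight wrong cells, yet the randomly drawn twenty-edit tables reported in that work were certified by a solver to have large positive margins. The proof is also specific to addition.

Three questions follow. *Threshold*: how many random corruptions does unique repair survive? *Universality*: which features of the program determine that number? *Margin*: how many adversarial edits can still be tolerated afterwards?

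Minimum distance alone does not answer them. There can be $(n!)^2$ zero-loss tables, and near the threshold a direct union bound over them diverges. We count the nearby competitors almost exactly and control the distant ones by random contraction.

This paper contributes:

1. **A sharp threshold.** For addition under random corruption, the guarantee rises from $n-2$ cells to $(1-o(1))n^2$. We locate the transition to within $o(n)$ cells, with a matching converse.
2. **Universality.** For all cancellative programs with $O(n)$ labels and competitor distance at least $n$, the threshold depends only on the numbers of concepts and labels. The statement becomes false if this distance is lowered to $n/2$.
3. **A repair radius at every noise level.** If $t$ cells of the addition table are randomly corrupted and $n^2-t\gg n\log n$, the remaining adversarial radius is $(1+o(1))(n-t/n)$. The case $t=0$ is the asymptotic form of the earlier theorem.

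## 2 Related Work

Reasoning shortcuts are concept mappings that preserve labels but not meaning (Marconato et al., 2023). They have been analyzed through constraint satisfaction (Takemura et al., 2026) and value symmetries (Xu, 2026), with the supplied knowledge taken to be correct. The closest work is Anonymous (2026). From it we take the repair criterion, the edit margin, both corruption models, the Bayesian reading of edit distance, and the addition distance $2(n-1)$. It proves no threshold for random corruption.

Recovery from corrupted group differences is well studied. Chen et al. (2016) give necessary and sufficient conditions that agree up to constant factors on homogeneous graphs. Their results make the order $n\log n$ of intact cells the expected one for group tables. Our model differs in that the unknowns form two permutations. We determine the leading constant and the next two terms, and we assume no group structure.

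If the second concept map is known, repair becomes a planted matching problem. For weight distributions with Bhattacharyya coefficient $B$, Ding et al. (2023) show that $nB^2\to0$ suffices for exact recovery; see also Bagaria et al. (2020). They also identify the almost-exact threshold for fixed weight laws on sparse graphs and for one dense scaling. We borrow their tools of exponential tilting, augmenting cycles and truncated second moments. Our weights fall outside those two regimes, so we prove the converse directly. Our positive result must also handle both permutations moving together.

Distances between group tables have a long history (Dénes & Keedwell, 1974; Drápal, 1992; Vojtěchovský & Wanless, 2012). We need counts of nearby tables as well as distances. One of our counts adapts the contraction argument for near-minimum cuts (Karger & Stein, 1996).

## 3 Problem formulation

Let $\mathcal V=\{0,\dots,n-1\}$, let $\mathcal Y$ be a set of $L$ labels, and let $K^\star:\mathcal V^2\to\mathcal Y$ be the intended program. We assume full support. The program is *cancellative* if no row or column repeats a label, which forces $L\ge n$.

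A zero-loss explanation consists of maps $\alpha_1,\alpha_2:\mathcal V\to\mathcal V$ and a table $T$ with $T(\alpha_1(a),\alpha_2(b))=K^\star(a,b)$ for all $a,b$. For a cancellative program, both maps must be injective. The zero-loss tables are therefore

$$T_g(a,b)=K^\star(p(a),q(b)),\qquad g=(p,q)\text{ a pair of permutations}.$$

Let $\mathcal T$ be the set of these tables. A *competitor* is a table $T\in\mathcal T\setminus\{K^\star\}$. Write $D_T$ for the set of cells where $T\ne K^\star$, and put $d(T)=|D_T|$. We abbreviate these to $D_g$ and $d(g)$ when $T=T_g$. Let $d_{\min}$ be the least distance of a competitor. Swapping two rows shows that $d_{\min}\le2n$.

For a supplied table $K$, with $\mathrm{ed}$ denoting Hamming distance, the margin is

$$\Delta=\min_{T\in\mathcal T\setminus\{K^\star\}}\mathrm{ed}(K,T)-\mathrm{ed}(K,K^\star).$$

Thus $\Delta>0$ exactly when $K^\star$ is the unique minimum-edit repair. For addition, only the identity pair gives $T_g=K^\star$, so this is the margin of Anonymous (2026). In general the concepts are determined up to symmetries of $K^\star$.

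Fix a constant $A\ge2$. A program is *admissible* if it is cancellative, $L\le An$, and $d_{\min}\ge n$. Addition has $L=2n-1$ and $d_{\min}=2(n-1)$. Every group table has $L=n$ and $d_{\min}=2n$ (Appendix A.1).

We use two corruption models. In both, $\lambda$ is the mean number of intact cells per row.

- **Fixed count.** A uniformly random set of $t$ cells is corrupted, and $\lambda=n-t/n$.
- **Independent.** Each cell stays intact independently with probability $\lambda/n$.

Each corrupted cell receives an independent, uniformly random wrong label. We write

$$\theta=\frac{\lambda}{n},\qquad \nu=\frac{1-\theta}{L-1}\le\frac2n .$$

Logarithms are natural. "With high probability" (whp) means with probability tending to one as $n\to\infty$, along any sequence of programs and parameters satisfying the hypotheses.

## 4 Counting competing repairs

**Tables as graphs.** Call each row and each column a *line*. The cells are the edges of a complete bipartite graph on the $2n$ lines. For a set $S$ of lines, let $\partial S$ be the set of cells with exactly one of their two lines in $S$. If $S$ has $i_1$ rows and $i_2$ columns, then $|\partial S|=n|S|-2i_1i_2$. Hence

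$$|\partial S|\ \ge\ n|S|\Big(1-\frac{|S|}{2n}\Big)\ \ge\ \frac{n|S|}{2}\qquad\text{for }|S|\le n. \tag{1}$$

**A coarse count.** The first bound limits how many explanations can nearly agree with $K^\star$ on a well-connected set of cells.

**Proposition 1 (Contraction bound).** *Let $K^\star$ be cancellative with $n\ge2$. Let $J$ be a set of cells, $k\ge1$ an integer and $\kappa>0$. Suppose that $|J\cap\partial S|\ge\kappa|S|$ whenever $k/3\le|S|\le n$. Then at most $n^{3k}$ pairs $g$ satisfy $|J\cap D_g|\le\kappa k/3$. In particular, for every integer $j\ge1$, at most $n^{18j}$ pairs satisfy $d(g)\le jn$.*

**A sharp count.** The exponent 18 is too large to locate a threshold. Put $s=n^{1/50}$. Call a competitor *near* if $d(T)\le sn$, and *far* otherwise.

**Proposition 2 (Near competitors).** *For every $\eta>0$ there is a constant $C_\eta$ such that, for all large $n$, every admissible program satisfies*

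$$\sum_{T\text{ near}}\exp\!\big(-(\log n+\eta)\,d(T)/n\big)\le C_\eta . \tag{2}$$

Near explanations fall into at most $2n$ clusters, each surrounding an approximate symmetry of the program. For addition, opposite cyclic shifts of the two slots are such approximate symmetries. Within a cluster, moving one more typical line costs about $n$ cells and offers about $n$ choices. The condition $d_{\min}\ge n$ pays for the choice of cluster.

## 5 What the counts establish

Define

$$\lambda_c=\Big(\sqrt{\log n}+\sqrt{n/L}\Big)^2,\qquad \phi(x)=1-x+x\log x .$$

The function $\phi$ decreases continuously from $1$ to $0$ on $[0,1]$. For $\lambda\ge\log n$, let $\xi\in[0,1]$ solve $\lambda\phi(\xi)=\log n$. Note that $\xi\to1$ when $\lambda/\log n\to\infty$.

**Theorem 3 (Sharp repair threshold).** *Fix $\varepsilon>0$. For admissible programs, in either corruption model:*

*(a) If $\lambda\ge\lambda_c+\varepsilon$, then $\Delta>0$ whp.*

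*(b) If $\lambda\le\lambda_c-\varepsilon$, then $\Delta<0$ whp.*

*(c) If $\lambda\ge\lambda_c+\varepsilon$ and $d_{\min}=(2-o(1))n$, then $\Delta/(2\lambda)-\xi\to0$ in probability.*

For addition, $\lambda_c=\log n+\sqrt{2\log n}+\tfrac12+o(1)$, which gives the value $t_c$ in the abstract. For every group of order $n$, $\lambda_c=\log n+2\sqrt{\log n}+1$. Part (c) applies to both families.

The formula comes from comparing a row with its possible replacements. A row has about $\lambda$ cells supporting its true value, and about $n/L$ accidentally supporting any given wrong value. Put $\beta=n(\sqrt\theta-\sqrt\nu)^2$. Near the threshold, a competitor at distance $d$ ties or wins with probability $O\big((\log n)^{-1/4}e^{-\beta d/n}\big)$. Proposition 2 then excludes near competitors once $\beta$ exceeds $\log n$ by a constant, and Proposition 1 handles far ones. When $\beta$ falls below $\log n$ by a constant, cyclically permuting a slowly growing number of rows gives a strictly cheaper repair. Appendix A gives the details.

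**Corollary 4 (Residual radius and optimality).**

*(i) Under the hypotheses of Theorem 3(c), let an adversary inspect $K$ and then edit it further. The largest number of edits under which $K^\star$ must remain the unique repair is $(\xi+o(1))\lambda$ whp.*

*(ii) Draw the intended table uniformly from the family $\mathcal T$ of an admissible program, and corrupt it independently with $1<\lambda\le\lambda_c-\varepsilon$. Every estimator that is given $K$ and $\mathcal T$ recovers the intended table with probability $o(1)$.*

Table 1: Unique-repair guarantees for addition. The last two rows hold whp.

| Corruption | Edits tolerated | Source |
|---|---|---|
| Arbitrary | $n-2$ | Anonymous (2026) |
| Random | $n^2-n\log n-n\sqrt{2\log n}-(\tfrac12+\varepsilon)n$ | Theorem 3 |
| $t$ random, then arbitrary, with $n^2-t\gg n\log n$ | $(1+o(1))(n-t/n)$ further edits | Corollary 4 |

Theorem 3 is asymptotic. A simpler bound applies at benchmark size.

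**Proposition 5 (Finite tables).** *Consider addition with $n\ge3$ under independent corruption with $\theta>\nu>0$. Put $M=1-(\sqrt\theta-\sqrt\nu)^2$ and $y=n^2M^n$. If $y<1$, then*

$$\Pr[\Delta\le0]\le 8M^{2n-2}+\frac{9y^2}{1-y}.$$

*Consequently, more than 99.9% of all twenty-edit corruptions of ten-digit addition have $\Delta>0$.*

The distance hypothesis in Theorem 3 is best possible up to a factor of two.

**Proposition 6 (Cancellation is not enough).** *For infinitely many $n$, there is a cancellative program with $L=n+1$ and $d_{\min}=(n+1)/2$ for which $\Delta\le0$ whp under independent corruption at $\lambda=1.2\log n$.*

Finally, the repair can be computed efficiently even when only a vanishing fraction of the cells is intact. The method votes over four-cycles, a standard consistency idea in synchronization (see Lerman & Shi, 2022).

**Proposition 7 (Efficient repair).** *For admissible programs under independent corruption with $\lambda\ge5\sqrt{n\log n}$, an algorithm that is given $K$ and any one table in $\mathcal T$ returns $K^\star$ whp in $O(n^3)$ operations.*

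## 6 Limitations and Conclusion

The results assume two slots, full support, unit edit costs and uniformly random wrong labels. They do not cover non-cancellative programs such as comparison. The error terms in Theorem 3 decay slowly, so Proposition 5 is the relevant statement for ten digits. We give no efficient algorithm for $\lambda$ between $\lambda_c$ and order $\sqrt{n\log n}$, and we make no claim about neural training.

Within this scope, the limit of minimum-edit repair is determined to within $o(n)$ cells. Although $n-1$ coordinated errors can make addition ambiguous, under random errors about $\log n$ intact cells per row are enough to identify it.

## A Proofs

For a competitor $T$, let $X_T$ count the intact cells of $D_T$, and let $W_T$ count the cells of $D_T$ where $K=T$. Then

$$\Delta=\min_T\,(X_T-W_T). \tag{3}$$

In the independent model, $X_T\sim\mathrm{Bin}(d(T),\theta)$ and $W_T\sim\mathrm{Bin}(d(T),\nu)$. We use the Chernoff bounds for a binomial variable $Z$ with mean $E$:

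$$\Pr[Z\le xE]\le e^{-\phi(x)E}\quad(0\le x\le1),\qquad \Pr[Z\ge y]\le(eE/y)^y\quad(y>0). \tag{4}$$

In the asymptotic arguments, $n$ is taken sufficiently large.

### A.1 Distances for addition and groups

We recall the displacement argument of Anonymous (2026), with $n\ge3$. For addition, $T_g$ agrees with $K^\star$ at $(a,b)$ exactly when $p(a)-a=b-q(b)$. Let $n-k(p)$ be the largest multiplicity of a value of $p(a)-a$. Counting by columns or by rows gives

$$d(p,q)\ge n\max\{k(p),k(q)\}. \tag{5}$$

Only the identity and the two cyclic shifts by $\pm1$ have $k(p)\le1$. Among the eight nonidentity pairs formed from them, the two pairs of opposite shifts have distance $2(n-1)$, and the rest have distance $n^2$. Thus $d_{\min}=2(n-1)$.

For a group, agreement means $a^{-1}p(a)=b\,q(b)^{-1}$. If either side takes one value $n-1$ times, it is constant, because $p$ and $q$ are permutations. If both sides are constant, then $d(g)\in\{0,n^2\}$. Otherwise there are at most $n(n-2)$ agreements. Thus $d_{\min}=2n$.

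### A.2 Random contraction

*Proof of Proposition 1.* If $k\ge2n$, use $(n!)^2\le n^{3k}$. Otherwise run the following experiment.

Start with the empty forest on the $2n$ lines. While there are more than $k$ components, add a uniformly random cell of $J$ joining two different components. Then give the first line of each component an independent uniform value in $\mathcal V$. Propagate these values along the forest using

$$K^\star(p(a),q(b))=K^\star(a,b).$$

By cancellation, either of $p(a),q(b)$ leaves at most one possibility for the other. Abort if there is none, and otherwise output $(p,q)$.

Suppose there are $j>k$ components. The union $S$ of the $\lfloor j/2\rfloor$ smallest satisfies $j/3\le|S|\le n$. So at least $\kappa j/3$ cells of $J$ join different components.

Fix $g$ with $|J\cap D_g|\le\kappa k/3$. The next cell lies in $D_g$ with conditional probability at most $k/j$. The whole forest therefore avoids $D_g$ with probability at least

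$$\prod_{j=k+1}^{2n}\Big(1-\frac kj\Big)=\binom{2n}{k}^{-1}.$$

Given this event, the $k$ initial values agree with $g$ with probability $n^{-k}$, and then the output is $g$. Each such $g$ is thus output with probability at least $(2n^2)^{-k}\ge n^{-3k}$, which bounds their number.

For the last assertion, let $J$ contain all cells. By (1) we may take $\kappa=n/2$ and $k=6j$. ∎

### A.3 Near competitors

*Proof of Proposition 2.* Let $\mathcal N=\{g:d(g)\le sn\}$ and $\beta_0=\log n+\eta$.

**Clusters.** Take $g,g'\in\mathcal N$, and let $S$ be the set of lines on which they differ. By cancellation, $T_g$ and $T_{g'}$ differ on every cell of $\partial S$. Hence $|\partial S|\le2sn$. Applying (1) to $S$ or its complement gives

$$|S|\le4s\quad\text{or}\quad|S|\ge2n-4s.$$

Since $8s<2n-4s$, the first alternative defines an equivalence relation on $\mathcal N$. Call its classes *clusters*.

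Call a row *light* for $g$ if it contains fewer than $n/4$ cells of $D_g$. Every $g\in\mathcal N$ has at least $n-4s\ge n/2$ light rows. Suppose row $a$ is light for both $(p,q)$ and $(p',q')$, and $p(a)=p'(a)$. For more than $n/2$ columns $b$,

$$K^\star(p(a),q(b))=K^\star(a,b)=K^\star(p(a),q'(b)),$$

so $q(b)=q'(b)$. The two pairs therefore lie in the same cluster. It follows that representatives of different clusters have disjoint sets $\{(a,p(a)):a\text{ light}\}\subseteq\mathcal V^2$. There are thus at most $2n$ clusters.

**The cost of moving a line.** Fix a cluster and a member $g_0=(p_0,q_0)$ minimizing $d$. Write $T_0=T_{g_0}$ and $u=d(g_0)/n$. By admissibility, $u=0$ or $1\le u\le s$.

Every member has the form $g=(p_0\sigma,q_0\tau)$, where $(\sigma,\tau)$ moves at most $4s$ lines. Its table is $T_g(a,b)=T_0(\sigma(a),\tau(b))$.

For a line $v$, let $f_v$ be the fraction of its cells in $D_{g_0}$. These fractions sum to $u$ over the rows, and also over the columns. Call $v$ *regular* if $f_v\le1/10$, and in that case put

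$$w_v=n(1-3f_v)-12s>0.$$

We claim that, if $Z$ is the set of regular lines moved by $(\sigma,\tau)$, then

$$d(g)\ge un+\sum_{v\in Z}w_v. \tag{6}$$

Take a moved regular row $a$, and let $a^-=\sigma^{-1}(a)$. Remove $a$ from its cycle, so that the new permutation fixes $a$ and sends $a^-$ to $\sigma(a)$. Only rows $a$ and $a^-$ of the table change.

Consider a column $b$ with $\tau(b)=b$ and $T_0(a,b)=K^\star(a,b)$. All but at most $nf_a+4s$ columns qualify. Before the removal, both $(a,b)$ and $(a^-,b)$ disagree with $K^\star$, because

$$T_0(\sigma(a),b)\ne T_0(a,b)=K^\star(a,b),\qquad T_0(\sigma(a^-),b)=K^\star(a,b)\ne K^\star(a^-,b).$$

After the removal, $(a,b)$ agrees. Each other column gains at most two disagreements. So $d$ falls by at least $n-3(nf_a+4s)=w_a$.

If the cycle is a transposition of two regular rows, this step fixes both. Counting separately in each row $v\in\{a,a^-\}$, the number of disagreements there falls by at least $n-2(nf_v+4s)\ge w_v$. Both rows are therefore paid for.

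Columns are treated in the same way. Each step decreases $d$ and shrinks the moved set, so the pair stays in the cluster. When no regular line is moved, the distance is still at least $un$, by the choice of $g_0$. This proves (6).

**Summing over a cluster.** By convexity, $e^{3\beta_0f}\le1+10fe^{0.3\beta_0}$ for $0\le f\le1/10$. Hence

$$\sum_{a\text{ regular row}}e^{-\beta_0w_a/n}\le e^{-\beta_0+12\beta_0s/n}\big(n+10s\,e^{0.3\beta_0}\big)=e^{-\eta}+o(1)\le x,$$

where $x=e^{-\eta/2}<1$.

Let $h\le10u$ be the number of irregular rows. Given the set of $z$ moved regular rows, there are at most $(h+z)!$ choices of $\sigma$. The row factors in (6) therefore sum to at most

$$\sum_{z\ge0}(h+z)!\,\frac{x^z}{z!}=\frac{h!}{(1-x)^{h+1}}.$$

The same holds for the columns, with some $h'\le10u$. Consequently,

$$\sum_{g\text{ in the cluster}}e^{-\beta_0d(g)/n}\le \frac{n^{-u}\,h!\,h'!}{(1-x)^{h+h'+2}}. \tag{7}$$

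**Summing over clusters.** If $u=0$, then $T_g=T_{(\sigma,\tau)}$, and $(\sigma,\tau)$ lies in the cluster of the identity. Since (2) sums over tables, all clusters with $u=0$ together contribute at most $(1-x)^{-2}$.

If $u\ge1$, use $h!,h'!\le(10u)^{10u}$. With $C=(10/(1-x))^{20}$, the right side of (7) is at most

$$(1-x)^{-2}\big(Cu^{20}/n\big)^u.$$

Since $u\le n^{1/50}$, the base is at most $Cn^{-3/5}\le n^{-1/2}$. The power is thus at most $1/n$ for $u\ge2$, and at most $2^{20}C/n$ for $1\le u\le2$. Summing over at most $2n$ clusters proves (2). ∎

### A.4 Above the threshold

**Lemma 8 (Reduction).** *It suffices to prove Theorem 3 in the independent model, with $\lambda=\lambda_c+\varepsilon$ in (a) and $\lambda=\lambda_c-\varepsilon$ in (b).*

*Proof.* Draw a wrong label for every cell, and order the cells uniformly at random. Keep the first $N$ cells intact and corrupt the rest. By (3), $\Delta$ is nondecreasing in $N$. The fixed-count model has $N=n\lambda$. The independent model has $N\sim\mathrm{Bin}(n^2,\lambda/n)$, which is stochastically increasing in $\lambda$ and has standard deviation at most $\sqrt{n\lambda}$.

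For (a) and (b), compare the fixed count with the independent model at $\lambda_c\pm\varepsilon/2$, where the fluctuations of $N$ are $o(n)$. For (c), the fixed count lies whp between the independent counts at $\min\{n,(1\pm n^{-1/4})\lambda\}$. These parameters exceed $\lambda_c+\varepsilon/2$. They change $\xi$ by $o(1)$, because $\phi^{-1}$ is uniformly continuous. ∎

From now on, corruption is independent.

**Lemma 9 (Accidental agreements).** *Fix $\delta>0$ and let $\lambda\ge\log n$. Whp, every competitor satisfies $W_T\le\delta\theta d(T)$.*

*Proof.* For a competitor at distance $d\ge n$, (4) bounds the failure probability by

$$\Big(\frac{2e}{\delta\log n}\Big)^{\delta\theta d}\le n^{-40d/n}.$$

By Proposition 1, at most $n^{18\lceil d/n\rceil}\le n^{36d/n}$ competitors have distance $d$. Summing over $n\le d\le n^2$ gives at most $n^{-2}$. ∎

**Lemma 10 (Far competitors).** *There is an absolute constant $c>0$ such that, for $\lambda\ge\log n$, whp every far competitor satisfies $X_T-W_T\ge c\,\theta d(T)$.*

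*Proof.* Put $\gamma=1/150$, so that $s=n^{3\gamma}$. Couple the intact set to contain $I_1\cup I_2$, where $I_1$ and $I_2$ are independent random sets of cells with densities $(1-\gamma)\theta$ and $\gamma\theta$.

We first show that $I_1$ is well connected. Let $n^{2\gamma}\le i\le n$ and $B_i=i(1-i/(2n))\ge i/2$. Uniformly in $i$,

$$\log\binom{2n}{i}\le i\log\frac{2en}{i}\le(1-2\gamma+o(1))B_i\log n.$$

Indeed, $B_i=(1-o(1))i$ for $i\le n/\log n$, while $\log(2en/i)=O(\log\log n)$ for larger $i$.

Choose $\delta\in(0,1/2)$ with $(1-\gamma)\,\phi\big(\delta/(1-\gamma)\big)\ge1-3\gamma/2$. For $|S|=i$, (1) and (4) give

$$\Pr\big[|I_1\cap\partial S|<\delta\theta|\partial S|\big]\le n^{-(1-3\gamma/2)B_i}.$$

The union bound over all such $S$ is at most $\sum_{i\ge n^{2\gamma}}n^{-(\gamma/2-o(1))i/2}=o(1)$. So whp

$$|I_1\cap\partial S|\ge\delta\lambda|S|/2\qquad\text{whenever }n^{2\gamma}\le|S|\le n.$$

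Condition on an $I_1$ with this property.

For each integer $d>sn$, put $k=\lceil\gamma d/(100n)\rceil$. Then $k/3\ge n^{2\gamma}$ and $3k\le\gamma d/(16n)$. Call a pair $g$ with $d(g)=d$ *exceptional* if $|I_1\cap D_g|\le\delta\lambda k/6$. By Proposition 1, there are at most $n^{\gamma d/(16n)}$ exceptional pairs.

The exceptional pairs are determined by $I_1$. For each of them, since $\phi(1/2)>1/8$,

$$\Pr\big[|I_2\cap D_g|\le\gamma\theta d/2\big]\le n^{-\gamma d/(8n)}.$$

The union bound over these pairs and over $d$ is at most $n^{2-\gamma s/16}=o(1)$.

Thus whp every far competitor, exceptional or not, has $X_T\ge(\delta\gamma/600)\,\theta d(T)$. Lemma 9 gives the claim with $c=\delta\gamma/1200$. ∎

**Lemma 11 (One competitor).** *Let $\theta>\nu>0$ and $M=1-(\sqrt\theta-\sqrt\nu)^2$. A competitor at distance $d$ satisfies $\Pr[X_T\le W_T]\le M^d$. If $\lambda=\Theta(\log n)$, this improves to $O\big((\log n)^{-1/4}\big)M^d$, uniformly in $T$.*

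*Proof.* The difference $X_T-W_T$ is a sum of $d$ independent variables. Each equals $1$ with probability $\theta$, equals $-1$ with probability $\nu$, and is otherwise zero.

Put $r=\sqrt{\theta/\nu}>1$ and $\omega=\sqrt{\theta\nu}/M$. Let $R$ be a sum of $d$ independent variables that take each of the values $\pm1$ with probability $\omega$ and are otherwise zero. Comparing the two laws term by term gives

$$\Pr[X_T-W_T=j]=M^dr^j\Pr[R=j].$$

Summing over $j\le0$ proves the first bound.

If $\lambda=\Theta(\log n)$, then $r\ge2$ and $\omega\le1/4$. Fourier inversion gives

$$\max_j\Pr[R=j]\le\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-2\omega(1-\cos z)\big)^d\,\mathrm dz\le\frac1{2\pi}\int_{\mathbb R}e^{-4\omega dz^2/\pi^2}\,\mathrm dz=O\big((\omega d)^{-1/2}\big).$$

Admissibility gives $\omega d\ge n\sqrt{\theta\nu}=\Omega(\sqrt{\log n})$. Since $\sum_{j\le0}r^j\le2$, the second bound follows. ∎

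If $\lambda=\lambda_c+z$ with $z$ fixed, then $n\nu=n/L+O(\log n/n)$. Expanding the square root gives

$$\beta=n(\sqrt\theta-\sqrt\nu)^2=\log n+z+o(1). \tag{8}$$

*Proof of Theorem 3(a).* Take $\lambda=\lambda_c+\varepsilon$. By (8), $M^d\le\exp(-(\log n+\varepsilon/2)d/n)$. Lemma 11 and Proposition 2 show that some near competitor ties or wins with probability $O((\log n)^{-1/4})$. Lemma 10 excludes the far competitors. ∎

### A.5 Below the threshold

**Lemma 12 (An improving cycle).** *Give the vertices of the complete directed graph on $\mathcal V$ weights $U_a\sim\mathrm{Poi}(\lambda')$, and give its edges weights $Y_{aa'}\sim\mathrm{Poi}(\mu')$, all independently. Suppose that $\mu'=\Theta(1)$ and*

$$\beta'=(\sqrt{\lambda'}-\sqrt{\mu'})^2=\log n-\varepsilon+o(1).$$

*Then whp some directed cycle has larger total edge weight than total vertex weight.*

*Proof.* Put $m=\sqrt{\lambda'\mu'}$ and $r=\sqrt{\lambda'/\mu'}$. Both are $\Theta(\sqrt{\log n})$. If $\pi_m$ denotes the $\mathrm{Poi}(m)$ mass function, then

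$$\Pr[U_a=j]=e^{m-\lambda'}r^{j}\pi_m(j),\qquad\Pr[Y_{aa'}=j]=e^{m-\mu'}r^{-j}\pi_m(j). \tag{9}$$

Also $2m-\lambda'-\mu'=-\beta'$.

Let $\ell=\lceil m^{1/4}\rceil$. Call a directed $\ell$-cycle *good* if all its $2\ell$ weights lie within $m^{2/3}$ of $m$, and its edge total exceeds its vertex total by exactly one. Let $Z$ count the good cycles.

**First moment.** By (9), a given cycle is good with probability $e^{-\beta'\ell}\rho/r$. Here $\rho$ is the probability of the same event when all the weights are independent $\mathrm{Poi}(m)$ variables.

By Stirling's formula, the difference of two independent $\mathrm{Poi}(\ell m)$ variables equals one with probability $\Omega((\ell m)^{-1/2})$. Some weight leaves the allowed interval with probability at most $2\ell e^{-\Omega(m^{1/3})}$. Hence $\rho\ge1/m$.

There are $(1-o(1))n^\ell/\ell$ cycles. With $x=ne^{-\beta'}=e^{\varepsilon+o(1)}$, we obtain

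$$\mathbb EZ\ge\frac{x^\ell}{2\ell rm}\to\infty, \tag{10}$$

because the numerator is $\exp(\Omega(m^{1/4}))$ and the denominator is polynomial in $m$.

**Second moment.** Vertex-disjoint cycles are independent. Fix a cycle $\Gamma$, and let $\Gamma'\ne\Gamma$ share a vertex with it. Their intersection is a nonempty union of paths, possibly single vertices, so it has more vertices than edges. Thus $\Gamma'$ has $v$ vertices and $v+k$ edges outside $\Gamma$, for some $v\ge0$ and $k\ge1$.

These new weights are independent of the weights of $\Gamma$. They must all lie in the allowed interval if $\Gamma'$ is good. By (9),

$$\Pr[\Gamma'\text{ good}\mid\Gamma\text{ good}]\le e^{-\beta'v}(e/r)^{mk}\,r^{2\ell m^{2/3}}\le e^{-\beta'v}r^{-m/2}.$$

The last step uses $r\to\infty$ and $\ell m^{2/3}=o(m)$.

To specify $\Gamma'$, mark each of its positions either with a vertex of $\Gamma$ or as new, and then choose the new vertices. There are at most $(\ell+1)^\ell$ markings. A marking with $v$ new positions has at most $n^v$ completions. Since $x\ge1$, the conditional probabilities sum to at most

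$$(\ell+1)^\ell x^\ell r^{-m/2}.$$

By (10), this is $o(\mathbb EZ)$. Therefore $\operatorname{Var}Z\le\mathbb EZ+o\big((\mathbb EZ)^2\big)$, and Chebyshev's inequality gives $Z>0$ whp. ∎

*Proof of Theorem 3(b).* Take $\lambda=\lambda_c-\varepsilon$, and define

$$N_{aa'}=|\{b:K(a,b)=K^\star(a',b)\}|.$$

For every permutation $p$,

$$\mathrm{ed}(K,T_{(p,\mathrm{id})})-\mathrm{ed}(K,K^\star)=\sum_a\big(N_{aa}-N_{a,p(a)}\big). \tag{11}$$

Columns of $K^\star$ do not repeat labels, so each cell of row $a$ is counted by at most one $N_{aa'}$. Call that $a'$ its type. The cells of row $a$ are independent trials, having type $a$ with probability $\theta$, each other type with probability $\nu$, and otherwise no type.

Extend each row to an infinite sequence of such trials. Attach the trials to the arrivals of a rate-one Poisson process, independently for each row. In row $a$, let $U_a$ count the arrivals of type $a$ up to time $n+n^{2/3}$. For $a'\ne a$, let $Y_{aa'}$ count those of type $a'$ up to time $n-n^{2/3}$.

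By Poisson thinning, these are independent Poisson variables with means $(n+n^{2/3})\theta$ and $(n-n^{2/3})\nu$. By (8), they satisfy the hypotheses of Lemma 12.

With probability $1-ne^{-\Omega(n^{1/3})}$, the $n$th arrival of every row falls between the two times. On this event, $N_{aa}\le U_a$ and $N_{aa'}\ge Y_{aa'}$ for all $a\ne a'$. Taking $p$ to be the cycle from Lemma 12 makes (11) negative. ∎

### A.6 The margin

*Proof of Theorem 3(c).* By passing to subsequences, assume that $\log n/\lambda\to y\in[0,1]$. Then $\xi\to\xi_0=\phi^{-1}(y)$.

**Lower bound.** If $\xi_0=0$, part (a) suffices. Otherwise fix $0<\delta<\xi_0/2$, and put $\beta_1=\lambda\phi(\xi_0-\delta)$. Since $\phi(\xi_0-\delta)>y$, we have $\beta_1-\log n\to\infty$.

By (4), Proposition 2 and $d(T)\ge n$, the probability that some near competitor has $X_T\le(\xi_0-\delta)\theta d(T)$ is at most

$$\sum_{T\text{ near}}e^{-\beta_1d(T)/n}\le C_1e^{-(\beta_1-\log n-1)}=o(1).$$

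Together with Lemma 9, this shows that whp every near competitor has

$$X_T-W_T\ge(\xi_0-2\delta)\theta d_{\min}=(\xi_0-2\delta)(2-o(1))\lambda.$$

By Lemma 10, whp every far competitor has $X_T-W_T\ge cs\lambda\ge2\lambda$. Since $\delta$ was arbitrary, the lower bound follows.

**Upper bound.** Swapping two rows gives $\Delta\le N_{aa}+N_{a'a'}$ for all $a\ne a'$. The variables $N_{aa}$ are independent with law $\mathrm{Bin}(n,\theta)$. If $\xi_0=1$, any two fixed rows give $\Delta\le(2+o(1))\lambda$ whp.

If $\xi_0<1$, then $y>0$ and $\lambda=\Theta(\log n)$. Fix $\xi'\in(\xi_0,1)$. Stirling's formula gives

$$\Pr\big[N_{aa}=\lfloor\xi'\lambda\rfloor\big]=e^{-(\phi(\xi')+o(1))\lambda}=n^{-\phi(\xi')/y+o(1)}.$$

Since $\phi(\xi')<y$, whp at least two rows take this value. Hence $\Delta\le2\xi'\lambda$ whp. Let $\xi'$ decrease to $\xi_0$. ∎

*Proof of Corollary 4.* For (i), suppose $\Delta>0$. One edit changes each $X_T-W_T$ by at most two, so $\lceil\Delta/2\rceil-1$ edits preserve uniqueness. A competitor attaining (3) has $X_T\ge\Delta$. Copying its labels into $\lceil\Delta/2\rceil$ intact cells of $D_T$ destroys uniqueness. The radius is therefore exactly $\lceil\Delta/2\rceil-1$, and Theorem 3(c) applies.

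For (ii), $\lambda>1$ implies $\theta>\nu$. The posterior probability of $T$ is proportional to $(\nu/\theta)^{\mathrm{ed}(K,T)}$, so an optimal estimator returns a minimum-edit table. It can be correct only if $\Delta\ge0$. Every table in $\mathcal T$ is admissible and generates the same family. By Theorem 3(b), the success probability is $o(1)$. ∎

### A.7 Finite tables, the distance hypothesis, and computation

*Proof of Proposition 5.* We count permutations with $k(p)\le k$, in the notation of Appendix A.1. Choose a displacement $j$ with $|j|\le k$, then $n-k$ points having that displacement, and then the remaining images. The number of choices is at most

$$k!\sum_{|j|\le k}\binom{n-|j|}{n-k}\le2\,k!\binom{n+1}{k}\le3n^k.$$

By (5) and Lemma 11, the pairs with $\max\{k(p),k(q)\}=k\ge2$ contribute at most $9n^{2k}M^{nk}=9y^k$ to the failure probability. The eight other nonidentity pairs contribute at most $M^{2n-2}$ each. Summing gives the stated bound.

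For $n=10$ and $\theta=0.8$, we have $\nu=1/90$, $M<0.38$ and $y<0.0063$. The bound is then below $4\times10^{-4}$. A $\mathrm{Bin}(100,0.2)$ variable is at least 20 with probability at least $1/2$. By the monotone coupling in Lemma 8, the failure probability at exactly twenty corruptions is below $8\times10^{-4}$. ∎

*Proof of Proposition 6.* Let $n\equiv3\pmod4$ be prime, and let $Q$ be the set of nonzero squares modulo $n$. This is the Paley difference set: $|Q|=(n-1)/2$, and $|Q\cap(Q+j)|=(n-3)/4$ for $j\ne0$.

Start from addition modulo $n$. For each $a\in Q$, replace the zero in cell $(a,-a)$ by one common new label. The resulting program $K^\star$ is cancellative.

A pair $g$ that changes the modular table changes at least $2n$ of its cells, and it changes $K^\star$ in those cells too. The remaining pairs are the shifts $g_j=(a\mapsto a+j,\ b\mapsto b-j)$. For $j\ne0$,

$$D_{g_j}=\{(a,-a):\mathbf 1_Q(a+j)\ne\mathbf 1_Q(a)\},$$

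which has size $(n+1)/2$. Hence $d_{\min}=(n+1)/2$.

Let $I=\{a:(a,-a)\text{ is intact}\}$. Whp, $|I|\le1.3\log n$. Call $j$ *isolated* if no other shift has the same pattern $(\mathbf 1_Q(a+j))_{a\in I}$. At most $2^{|I|}$ shifts are isolated. The law of $I$ is translation invariant, so

$$\Pr\big[0\text{ is isolated and }|I|\le1.3\log n\big]\le\frac{2^{1.3\log n}}{n}=o(1).$$

If $0$ is not isolated, some competitor has $X_T=0$, and so $\Delta\le0$. ∎

*Proof of Proposition 7.* Let $F\in\mathcal T$ be the given table, so that $K^\star(a,b)=F(p(a),q(b))$ for unknown permutations $p,q$. For each guess $v$ of $p(0)$, set $\hat p(0)=v$ and proceed as follows, skipping equations that have no solution.

1. For each column $b$, solve $F(v,\tilde q(b))=K(0,b)$.
2. For each row $a\ne0$, let $\hat p(a)$ be the most frequent solution $w$ of $F(w,\tilde q(b))=K(a,b)$, over all $b$.
3. For each column $b$, let $\hat q(b)$ be the most frequent solution $w$ of $F(\hat p(a),w)=K(a,b)$, over all $a$.

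Among the guesses that give two permutations, return the table $F(\hat p(\cdot),\hat q(\cdot))$ closest to $K$. With inverse lookup tables for $F$, each guess takes $O(n^2)$ operations.

Consider the correct guess and a fixed row $a\ne0$. The votes in step 2 are independent across columns. A vote is correct whenever $(0,b)$ and $(a,b)$ are both intact, so the mean number of correct votes is at least $n\theta^2\ge25\log n$.

A vote for a fixed wrong value requires one of two events. Either $(a,b)$ takes one particular wrong label, determined by $K(0,b)$. Or $(a,b)$ is intact and, by cancellation, $(0,b)$ takes one particular wrong label. The mean number of such votes is therefore at most $2n\nu\le4$.

By (4) and a union bound, whp every correct value receives more than $12\log n$ votes and every wrong value receives fewer. Thus $\hat p=p$.

When step 3 is run with $p$, the corresponding means are $\lambda\ge25\log n$ and $n\nu\le2$. The same bounds give $\hat q=q$ whp. So $K^\star$ is among the candidates, and by Theorem 3(a) it is the one returned. ∎
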